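# Contextual Dynamic Pricing Admits Nearly Dimension-Free Regret at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of contextual dynamic pricing with linear demand, up to constants, for every horizon $T$ and every dimension $d\ge3$. Chai, Duan, Fan and Wang proved a bound of order $\sqrt T\log T$ when $T\gtrsim d^4\log^2T$. Under their assumptions, we show that the minimax regret is of order $\min\{T,\sqrt{T\log(e+d^2/T)}\}$ when the feature space is known. No sparsity is assumed, and $d$ may far exceed $T$. When the feature space is unknown, the order is $\sqrt T+d\log(1+T/d)$, and a tuning-free algorithm attains it. We also determine both rates without the sufficient exploration assumption. The main tool is a sharp bound on the Gaussian complexity of the linear functions that are bounded on the support of a sub-Gaussian distribution.

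## 1 Introduction

A seller who personalizes prices must learn how both the demand level and the price sensitivity depend on customer features. The number of features can be large relative to the number of sales. It therefore matters how long the selling season must be before the dimension stops affecting the cost of learning.

For the linear demand model, Chai et al. (2024) showed that localized exploration achieves regret $O(\sqrt T\log T)$ once $T\gtrsim d^4\log^2T$. Their $\Omega(\sqrt T)$ lower bound requires $T>d^6$. For $d\le T\le d^4$, their upper bound is of order $d^{2/3}T^{1/3}$ up to logarithms. In this work we find the optimal order at every horizon.

**Our contributions.** The table gives the minimax expected regret, up to constants independent of $T$ and $d$. The first row is the setting of Theorem 1 of Chai et al., and the second is that of their Theorem 2.

| | Feature space known | Feature space unknown |
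|---|---|---|
| Assumptions 1–3 | $\min\{T,\sqrt{T\log(e+d^2/T)}\}$ | $\sqrt T+d\log(1+T/d)$ |
| Assumptions 1–2 | $\min\{T,\ T^{2/3}\log^{1/3}(e+d^3/T),\ \sqrt{dT}\}$ | $\min\{T,\sqrt{dT}\}$ |

1. With a known feature space, the dimension enters only through a logarithm, however short the horizon. The feature distribution need not be known.
2. With an unknown feature space, one tuning-free algorithm improves both expected-regret bounds of Chai et al. It removes their logarithmic factor and lowers the dimension-free threshold to $d^2\log^2d$.
3. We prove matching lower bounds for all four entries.

**Related works.** The $\sqrt T$ rate without covariates goes back to Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). Ban and Keskin (2021) introduced the model studied here. Their results and those of Wang et al. (2021) give regret $\widetilde O(d\sqrt T)$. Zhao et al. (2024) obtained the optimal rate $\sqrt{dT}$, up to logarithms, for generalized linear demand, so our bottom-right entry refines a known rate. More recently, Chai et al. (2026) studied a semiparametric model, and Gradina (2026) found sharp asymptotic constants in a scalar model. To our knowledge, Chai et al. (2024) remains the best result under the assumptions used here.

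Our algorithm follows their idea of exploring near the estimated policy; see also Walton and Zhang (2020). Using price shocks as instruments for the slope is due to Nambiar et al. (2019). For box-shaped feature spaces, our estimation rate is the convex aggregation rate of Tsybakov (2003). For general feature spaces we build on the convex-order comparison of van Handel (2025) and the coupling of Hua et al. (2026).

**Paper organization.** Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 states the guarantees and Section 5 concludes. Proofs are in the appendices.

**Notation.** The constants $c,C>0$ may change between lines. They depend only on $\ell,u,\sigma$ and the constants in the assumptions in force. We write $\|\cdot\|$ for the Euclidean or operator norm and $g$ for a standard Gaussian vector. The $\psi_2$-norm of a random vector is the largest $\psi_2$-norm of its projections on unit vectors. For $j\in\{2,3\}$, put $L_j(n)=\log(e+d^j/n)$.

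## 2 Problem set-up

**Contextual linear demand model:** At time $t$ the seller sees $x_t\in\mathcal X\subseteq\mathbb R^d$, posts $p_t\in[\ell,u]\subset(0,\infty)$, and observes
$$D_t=x_t^\top\alpha^\star+p_t\,x_t^\top\beta^\star+\varepsilon_t=\phi_t^\top\theta^\star+\varepsilon_t .$$
Here $\phi_t=(x_t,p_tx_t)$ and $\theta^\star=(\alpha^\star,\beta^\star)$. The contexts are i.i.d. with unknown law $\mu$. The shocks are independent of each other, of the contexts and of the seller's randomization. They have mean zero and variance at most $\sigma^2$, and need not be sub-Gaussian.

**Optimal pricing policy:** Expected revenue is maximized at $p^\star(x)=-x^\top\alpha^\star/(2x^\top\beta^\star)$. For $\theta=(\alpha,\beta)$, the greedy price $p_\theta(x)$ is the projection of $-x^\top\alpha/(2x^\top\beta)$ onto $[\ell,u]$ if $x^\top\beta<0$, and is $u$ otherwise. Let $S_\theta$ be the second-moment matrix of $(x,p_\theta(x)x)$ under $\mu$, and let $S^\star=S_{\theta^\star}$.

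**Online learning process:** A policy chooses $p_t$ from $x_t$, the past observations and an independent random seed. Its regret is
$$\mathcal R(T)=\sum_{t=1}^T(-x_t^\top\beta^\star)\{p_t-p^\star(x_t)\}^2 .$$
The feature space is *known* if the policy may depend on $\mathcal X$ and on the bound $b_2$ of Assumption 2 below. This is the case in the minimax formulation of Chai et al. (2024), which fixes $\mathcal X$. Their algorithm does not use $\mathcal X$, so we also treat the *unknown* case, in which one policy must serve all pairs $(\mathcal X,\mu)$.

## 3 A localized exploration algorithm in epochs

The algorithm runs in epochs $k=0,1,\dots$ and does not use $T$. Epoch $k$ has two stages, with time sets $I_1$ and $I_2$, each of length $n=2^k$. It starts from an estimate $\theta=\theta_k$, where $\theta_0=0$, and produces $\theta^+=\theta_{k+1}$. Put $\eta_0=\min\{1,(u-\ell)/2\}$.

**Stage 1: Greedy pricing.** For $t\in I_1$, post $p_t=p_\theta(x_t)$. Form $\widehat S=n^{-1}\sum_{t\in I_1}\phi_t\phi_t^\top$.

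**Stage 2: Localized exploration.** Choose $\eta\in(0,\eta_0]$ and let $q(x)$ be the projection of $p_\theta(x)$ onto $[\ell+\eta,u-\eta]$. For $t\in I_2$, post $p_t=q(x_t)+\eta\xi_t$, where the $\xi_t$ are independent random signs.

The two versions below differ in the choice of $\eta$ and $\theta^+$.

**Version A: known feature space.** Fix $j\in\{2,3\}$ and set
$$\eta^2=\eta_0^2r_n,\qquad r_n=\min\{1,(L_j(n)/n)^{1/j}\}.$$
Define
$$K=\{v\in\mathbb R^d:\ |x^\top v|\le1\text{ for all }x\in\mathcal X\},\qquad Y_t=\xi_tD_t/\eta .$$
Let $\theta^+$ minimize, over $\vartheta=(\alpha,\beta)\in b_2(K\times K)$, the convex loss
$$\frac1n\sum_{I_1}(D_t-\phi_t^\top\vartheta)^2+\frac\eta n\sum_{I_2}(Y_t-x_t^\top\beta)^2+\Big\{\frac1n\sum_{I_2}(Y_t-x_t^\top\beta)\Big\}^2. \tag{3.1}$$
The variable $Y_t$ is an unbiased observation of the slope. The last term fits the average slope, which under Assumption 3 identifies the one direction that greedy prices miss. The middle term keeps the estimate stable while $\theta$ is still inaccurate.

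**Version B: unknown feature space.** Let $\widehat\rho>0$ be the unique solution of
$$n\widehat\rho=\operatorname{Tr}(\widehat S+\widehat\rho I)^{-1},$$
and set $\eta^2=\eta_0^2\min\{1,\widehat\rho\}$. Let $\theta^+$ be the minimum-norm least squares estimate on $I_1\cup I_2$. The only inputs are $\ell$ and $u$.

## 4 Theoretical guarantees

Section 4.1 treats Version A and Section 4.2 treats Version B. Section 4.3 gives the lower bounds.

### 4.1 Nearly dimension-free regret upper bound for any time horizon

#### 4.1.1 Assumptions

The following conditions are implied by Assumptions 1–3 of Chai et al. (2024), respectively.

**Assumption 1 (Features).** For $x\sim\mu$, we have $\|x\|_{\psi_2}\le\sigma_x$ and $\Sigma:=\mathbb E[xx^\top]\succeq c_\Sigma I$, where $c_\Sigma>0$.

**Assumption 2 (Parameters).** For all $x\in\mathcal X$, both $x^\top\alpha^\star$ and $-x^\top\beta^\star$ lie in $[b_1,b_2]\subset(0,\infty)$, and $p^\star(x)\in[\ell,u]$.

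**Assumption 3 (Sufficient exploration).** There are $c_{\rm ac},c_{\rm nc}>0$ such that $\mathbb E(x^\top Ax)^2\ge c_{\rm ac}\|A\|_F^2$ for all symmetric $A$ of rank at most 4, and $|\alpha^{\star\top}\beta^\star|\le(1-c_{\rm nc})\|\alpha^\star\|\|\beta^\star\|$.

Assumptions 1 and 2 imply that $\Sigma\preceq CI$ and $\|\alpha^\star\|,\|\beta^\star\|\in[c,C]$.

#### 4.1.2 Main result

**Theorem 1 (Known feature space).** *Suppose Assumptions 1 and 2 hold, and let $T,d\ge1$.*

*(a) If Assumption 3 also holds, Version A with $j=2$ satisfies*
$$\mathbb E\,\mathcal R(T)\le C\min\Big\{T,\sqrt{T\log(e+d^2/T)}\Big\}.$$

*(b) Without Assumption 3, Version A with $j=3$ satisfies*
$$\mathbb E\,\mathcal R(T)\le C\min\big\{T,\ T^{2/3}\log^{1/3}(e+d^3/T)\big\}.$$

**Comparison to Chai et al. (2024).** Part (a) gives $O(\sqrt T)$ as soon as $T\ge d^2$, and sublinear regret as soon as $T\gg\log d$. At $T=d$ the earlier bound is linear in $T$, whereas ours is $O(\sqrt{T\log T})$.

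#### 4.1.3 Comments on the role of bounded demand

Assumption 2 places $\alpha^\star$ and $\beta^\star$ in $b_2K$. If $\mathcal X=\{1\}\times[-1,1]^{d-1}$, then $K$ is the $\ell_1$ ball. The next lemma shows that Assumption 1 makes $K$ essentially this small for every feature space.

**Lemma 1.** *Under Assumption 1, for every $\lambda>0$,*
$$\mathbb E\sup_{v\in K}\Big\{g^\top v-\frac\lambda2\|v\|^2\Big\}\le C\sqrt{\log(e+d/\lambda)}.$$

The proof is in Appendix C. Gaussian norm comparisons with a $\sqrt{\log d}$ loss are known for isotropic log-concave vectors; see the introduction of arXiv:2612.43060. Lemma 1 requires neither log-concavity nor independent coordinates.

### 4.2 Adaptive regret upper bound for an unknown feature space

#### 4.2.1 Critical equation

Let $\lambda_1\ge\dots\ge\lambda_{2d}$ be the eigenvalues of $S^\star$. The last is zero, because $(\alpha^\star,2\beta^\star)$ is a null vector. Define $\rho_t>0$ by
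$$t\rho_t=\sum_{i=1}^{2d}\frac1{\lambda_i+\rho_t},\qquad\text{and put }\bar\rho_t=\min\{1,\rho_t\}. \tag{4.1}$$
The degenerate dimension of Chai et al. is $\widetilde d(\eta)=\sum_i\min\{\eta^2/\lambda_i,1\}$.

#### 4.2.2 Main theorem

**Theorem 2 (Unknown feature space).** *Under Assumptions 1 and 2, for all $T,d\ge1$, Version B satisfies*
$$\mathbb E\,\mathcal R(T)\le C\sum_{t=1}^T\bar\rho_t\le C'\min\{T,\sqrt{dT}\}.$$
*In particular:*

*(a) under Assumption 3, $\mathbb E\,\mathcal R(T)\le C\{\sqrt T+d\log(1+T/d)\}$;*

*(b) for every $\eta>0$ with $T\eta^4\widetilde d(\eta)\ge d^2$, $\mathbb E\,\mathcal R(T)\le C\sqrt{\widetilde d(\eta)T}$.*

The critical inequality of Chai et al. reads $T\eta^4\widetilde d(\eta)\ge Cd^2\log^2T$. With tuning that depends on the unknown spectrum, their Theorem 2 gives regret of order $\sqrt{\widetilde d(\eta)T}\log T$. Part (b) removes both the tuning and the logarithm. Part (a) shows that the gain can be polynomial: at $T=d^2$ it gives $d\log d$ in place of about $d^{4/3}$.

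### 4.3 Minimax lower bound

**Theorem 3.** *There are numerical values of $\ell,u$ and of the constants in Assumptions 1–3 such that the following holds for all $d\ge3$ and $T\ge1$, with standard Gaussian shocks.*

*(a) There is a pair $(\mathcal X_0,\mu_0)$ on which every policy, even one that knows this pair, has worst-case expected regret at least*
$$c\min\{T,\sqrt{TL_2(T)}\}\ \text{ under Assumptions 1–3},$$
$$c\min\{T,T^{2/3}L_3(T)^{1/3},\sqrt{dT}\}\ \text{ under Assumptions 1–2}.$$

*(b) Every policy that is not given $(\mathcal X,\mu)$ has worst-case expected regret at least $c\{\sqrt T+d\log(1+T/d)\}$ under Assumptions 1–3, and at least $c\min\{T,\sqrt{dT}\}$ under Assumptions 1–2.*

Theorems 1–3 establish the table in Section 1, whose left column takes the worst case over known feature spaces. For the bottom-left entry, use Version A when $T\le d^3$ and Version B otherwise.

The dimension-free threshold is now determined. Under Assumptions 1–3, and apart from bounded $T$, the minimax regret is $O(\sqrt T)$ exactly when $T\gtrsim d^2$ if the feature space is known, and exactly when $T\gtrsim d^2\log^2d$ if it is unknown.

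## 5 Conclusion

We have found the order of the minimax expected regret for all horizons and dimensions. At short horizons, knowing the set of possible features improves the regret by a polynomial factor. We have not treated high-probability bounds or leading constants. It also remains open whether the bound $\sum_t\bar\rho_t$ is optimal for each individual spectrum.

## A Proof of the upper bounds

### A.1 Overview

We first state one-epoch estimates, then deduce the theorems, and finally prove the estimates. Write $\Delta(\theta)=\min\{1,\|\theta-\theta^\star\|^2\}$, $h=(h_1,h_2)\in\mathbb R^d\times\mathbb R^d$ and $\nu=(0,\mathbb Ex)$. Assumptions 1 and 2 hold throughout this appendix.

#### A.1.1 Analysis of each epoch

**Lemma 2.** *For every $\theta$, $\|p_\theta-p^\star\|_{L_4(\mu)}^2\le C\Delta(\theta)$ and $S^\star\preceq2S_\theta+C\Delta(\theta)I$.*

**Lemma 3.** *Under Assumption 3, $\lambda_{2d-1}\ge c$ and $S^\star+\nu\nu^\top\succeq cI$.*

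In the next two lemmas, expectations are conditional on the history before the epoch.

**Lemma 4.** *In Version A,*
$$\mathbb E\|\theta^+-\theta^\star\|^2\le\frac C\kappa\left\{\sqrt{\frac1n\log\Big(e+\frac d{\kappa\sqrt n}\Big)}+\frac1{n\eta^2}\right\}$$
*holds with $\kappa=\eta$. There is $c_0>0$ such that it also holds with $\kappa=1$ if Assumption 3 holds and $\Delta(\theta)\le c_0$.*

**Lemma 5.** *In Version B, $\mathbb E[\Delta(\theta^+)+\eta^2]\le C\bar\rho_n+\Delta(\theta)/4$.*

Put $\Delta_k=\mathbb E\Delta(\theta_k)$, and let $\eta_k$ be the perturbation in epoch $k$. This epoch starts no earlier than time $2^k$, and its prices are within $2\eta_k$ of the greedy prices. Lemma 2 therefore gives
$$\mathbb E\,\mathcal R(T)\le C\sum_{k:\,2^k\le T}2^k(\Delta_k+\mathbb E\eta_k^2). \tag{A.1}$$

#### A.1.2 Proof of Theorem 1

We have $r_1=1$ and $r_n\le2r_{2n}$. We claim that $\Delta_k\le Cr_n$, where $n=2^k$. In bounding $\Delta_{k+1}$ we may assume $r_n<1$, since $\Delta_{k+1}\le1$.

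For (b), $r_n\ge n^{-1/3}$ gives $\eta\sqrt n\ge cn^{1/3}$. With $\kappa=\eta$, the logarithm in Lemma 4 is then at most $CL_3(n)$. Hence
$$\Delta_{k+1}\le Cr_n^{-1/2}(r_n^{3/2}+r_n^2)\le Cr_{2n}.$$

For (a), we have $1/(n\eta^2)\le Cr_n$, and the logarithm is at most $2L_2(n)/\kappa$ for $\kappa\le1$. The bound in Lemma 4 is thus at most $Cr_n\kappa^{-3/2}$. Take $\kappa=1$ when $\Delta(\theta_k)\le c_0$ and $\kappa=\eta$ otherwise. Markov's inequality gives a constant $C_1$ with
$$\Delta_{k+1}\le C_1r_n+C_1r_n^{1/4}\Delta_k .$$
Let $A=\max\{1,4C_1,2(4C_1)^4\}$ and suppose $\Delta_k\le Ar_n$. If $C_1r_n^{1/4}\le1/4$, then $\Delta_{k+1}\le(2C_1+A/2)r_{2n}\le Ar_{2n}$. Otherwise $Ar_{2n}\ge1\ge\Delta_{k+1}$. The claim follows by induction.

For $n\le T$ we have $L_j(n)\le L_j(T)\{1+\log(T/n)\}$. Summing over dyadic $n$ in (A.1) gives $C\min\{T,T^{1-1/j}L_j(T)^{1/j}\}$. ∎

#### A.1.3 Proof of Theorem 2

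By (4.1), $\rho_t$ decreases and $t\rho_t$ increases in $t$. Also $\lambda_{2d}=0$ and $\lambda_1\le C$. Hence
$$\rho_n\le2\rho_{2n},\qquad n^{-1/2}\le\rho_n\le\sqrt{2d/n},\qquad n\rho_n\ge cd\ \text{ if }\rho_n\le1. \tag{A.2}$$
Since $\bar\rho_1=1$, Lemma 5 and induction give $\Delta_k\le C\bar\rho_{2^k}$, and then $\mathbb E\eta_k^2\le C\bar\rho_{2^k}$. The first display of the theorem follows from (A.1), monotonicity and (A.2).

For (a), Lemma 3 gives $t\rho_t\le Cd+1/\rho_t$, so $\rho_t\le Cd/t+t^{-1/2}$. It remains to use $\sum_{t\le T}\min\{1,d/t\}\le2d\log(1+T/d)$.

For (b), write $\widetilde d=\widetilde d(\eta)\le2d$. If $\rho_t\le\eta^2$, then $t\rho_t^2=\sum_i\rho_t/(\lambda_i+\rho_t)\le\widetilde d$. These terms sum to at most $2\sqrt{\widetilde dT}$. If $\rho_t>\eta^2$, then $t\eta^2<t\rho_t\le\widetilde d/\eta^2$, so $t\le T\widetilde d^{\,2}/d^2$. By (A.2), these terms sum to at most $2\sqrt{2T\widetilde d^{\,2}/d}\le4\sqrt{\widetilde dT}$. ∎

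### A.2 Proof of Lemma 2, accuracy of greedy prices

Let $h=\theta-\theta^\star$. We have
$$|p_\theta(x)-p^\star(x)|\le C(|x^\top h_1|+|x^\top h_2|).$$
When $|x^\top h_2|\le b_1/2$, this follows by comparing the two ratios, because projection cannot increase the error. Otherwise it follows from the bound $u-\ell$. Sub-Gaussian moment bounds, together with the bound $u-\ell$, give the first claim.

For arbitrary $h$,
$$(x^\top h_1+p^\star x^\top h_2)^2\le2(x^\top h_1+p_\theta x^\top h_2)^2+2(p_\theta-p^\star)^2(x^\top h_2)^2 .$$
Taking expectations and applying Cauchy–Schwarz gives the second claim. ∎

### A.3 Proof of Lemma 3, spectrum analysis

The first claim is Lemma 1 of Chai et al. (2024), and we repeat their argument. Let $h_0=(\alpha^\star,2\beta^\star)$ and $h\perp h_0$, and put $M=2\beta^\star h_1^\top-\alpha^\star h_2^\top$. Orthogonality gives
$$\operatorname{Tr}M^2=4(h_1^\top\beta^\star)^2+(h_2^\top\alpha^\star)^2+8(h_2^\top\beta^\star)^2\ge0 .$$
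Non-collinearity gives $\|M\|_F^2\ge c_{\rm nc}(4\|\beta^\star\|^2\|h_1\|^2+\|\alpha^\star\|^2\|h_2\|^2)$. So $A=(M+M^\top)/2$ has rank at most 4 and $\|A\|_F^2\ge c\|h\|^2$. Therefore
$$h^\top S^\star h=\mathbb E\frac{(x^\top Ax)^2}{4(x^\top\beta^\star)^2}\ge c\|h\|^2 .$$

Now write a general vector as $h=h_\perp+sh_0$ with $h_\perp\perp h_0$. Then $\|h_\perp\|^2\le Ch^\top S^\star h$. Since $|\nu^\top h_0|\ge2b_1$ and $\|\nu\|\le C$, we have $|s|\le C(|\nu^\top h|+\|h_\perp\|)$. As $\|h_0\|\le C$, the second claim follows. ∎

### A.4 Proof of Lemma 4, estimation error in Version A

We use an offset-complexity argument in the spirit of Liang et al. (2015).

**Step 1: Curvature.** Define
$$Q(h)=h^\top S_\theta h+\eta\,h_2^\top\Sigma h_2+\tfrac12(\nu^\top h)^2 .$$
Since $h_1^\top\Sigma h_1\le2h^\top S_\theta h+2u^2h_2^\top\Sigma h_2$, we always have $Q(h)\ge c\eta\|h\|^2$. If Assumption 3 holds and $\Delta(\theta)\le c_0$ with $c_0$ small, Lemmas 2 and 3 give $Q(h)\ge c\|h\|^2$. In either case $Q(h)\ge6\lambda\|h\|^2$ with $\lambda=c\kappa$.

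**Step 2: Basic inequality.** For $t\in I_2$ we have $Y_t=x_t^\top\beta^\star+\xi_t\zeta_t/\eta$, where
$$\zeta_t=x_t^\top\alpha^\star+q(x_t)x_t^\top\beta^\star+\varepsilon_t .$$
This variable is independent of $\xi_t$, and $|\zeta_t|\le C+|\varepsilon_t|$. So $\omega=(n\eta)^{-1}\sum_{I_2}\xi_t\zeta_t$ satisfies $\mathbb E\omega^2\le C/(n\eta^2)$.

Let $\bar x$ and $\widehat\Sigma$ be the averages of $x_t$ and $x_tx_t^\top$ over $I_2$. The error $h=\theta^+-\theta^\star$ lies in $\mathcal K=2b_2(K\times K)$. Comparing (3.1) at $\theta^+$ and at $\theta^\star$ gives
$$h^\top\widehat Sh+\eta\,h_2^\top\widehat\Sigma h_2+(\bar x^\top h_2)^2\le Z_1(h)+Z_2(h)+2\omega\,\bar x^\top h_2,$$
where
$$Z_1(h)=\frac2n\sum_{I_1}\varepsilon_t\phi_t^\top h,\qquad Z_2(h)=\frac2n\sum_{I_2}\xi_t\zeta_tx_t^\top h_2 .$$
Define also
$$Z_3(h)=2b_2|(\bar x-\mathbb Ex)^\top h_2|,\quad Z_4(h)=h^\top(S_\theta-\widehat S)h,\quad Z_5(h)=\eta\,h_2^\top(\Sigma-\widehat\Sigma)h_2 .$$
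We have $2\omega\bar x^\top h_2\le2\omega^2+\frac12(\bar x^\top h_2)^2$. Since $|\nu^\top h|\le2b_2$, we also have $\frac12(\bar x^\top h_2)^2\ge\frac12(\nu^\top h)^2-Z_3(h)$. Thus $Q(h)\le2\omega^2+\sum_iZ_i(h)$, and Step 1 yields
$$\lambda\|\theta^+-\theta^\star\|^2\le2\omega^2+\sum_{i=1}^5\sup_{h\in\mathcal K}\{Z_i(h)-\lambda\|h\|^2\}. \tag{A.3}$$

**Step 3: The five suprema.** Let $W\in\mathbb R^{2d}$ be centered with $\|W\|_{\psi_2}\le s$. Fact 1 of Appendix C and Lemma 1, applied to each factor of $\mathcal K$, give
$$\mathbb E\sup_{h\in\mathcal K}\{W^\top h-\lambda\|h\|^2\}\le Cs\sqrt{\log(e+ds/\lambda)}. \tag{A.4}$$
We show that each supremum in (A.3) has expectation at most $Cn^{-1/2}\sqrt{\log(e+d/(\kappa\sqrt n))}$. Note that $\|\phi_t\|_{\psi_2}\le(1+u)\sigma_x$.

- For $Z_1$, symmetrization replaces $\varepsilon_t$ by $2\xi_t'\varepsilon_t$, with new independent signs $\xi_t'$. The term $Z_2$ already contains signs. Conditionally on the shocks, (A.4) applies to both with $s=CV/\sqrt n$, where $V^2=1+n^{-1}\sum_{I_1\cup I_2}\varepsilon_t^2$. Now use $V\sqrt{\log(e+Vy)}\le V^2\sqrt{\log(e+y)}$ for $y\ge0$, and $\mathbb EV^2\le C$.
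- For $Z_3$, the symmetry of $\mathcal K$ removes the absolute value, and (A.4) applies with $s=C/\sqrt n$.
- For $Z_4$, symmetrization replaces the process by $\frac2n\sum_{I_1}\xi_t'(\phi_t^\top h)^2$. On $\mathcal K$ we have $|\phi_t^\top h|\le2b_2(1+u)$, and the square is Lipschitz on this range. Fact 4 therefore replaces the process by $\frac Cn\sum_{I_1}\xi_t'\phi_t^\top h$, to which (A.4) applies. The term $Z_5$ is treated in the same way, using $\eta\le1$.

Taking expectations in (A.3) and dividing by $\lambda$ proves the lemma. ∎

### A.5 Proof of Lemma 5, estimation error in Version B

The left side is at most 2, so we may assume that $\rho_n$ is below a small constant. By (A.2), we then have $n\ge Cd$ with $C$ as large as we wish.

**Step 1: The error is controlled by $\widehat\rho$.** Condition on the Stage 1 contexts, which determine $\eta$. Fix a unit vector $h$ and $t\in I_2$. Given $x_t$, with probability at least $1/2$,
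$$|\phi_t^\top h|=|x_t^\top h_1+q(x_t)x_t^\top h_2|+\eta|x_t^\top h_2|\ge\frac{\eta}{1+u}(|x_t^\top h_1|+|x_t^\top h_2|).$$
The Paley–Zygmund inequality and Assumption 1 then give $\mathbb P(|\phi_t^\top h|\ge c\eta)\ge c$.

We now use the small-ball argument of Koltchinskii and Mendelson (2015). The sets $\{\phi:|\phi^\top h|\ge c\eta\}$ are unions of two half-spaces, so they form a class of VC dimension $O(d)$. With probability at least $1-e^{-2ns^2}$, all their empirical frequencies are within $C\sqrt{d/n}+s$ of their probabilities. Hence, with probability at least $1-e^{-cn}$,
$$n^{-1}\sum_{I_2}\phi_t\phi_t^\top\succeq c\eta^2I .$$

The design of the epoch is independent of its shocks. On this event, and if $\widehat\rho\le1$, the mean squared error given the design is at most
$$\frac{\sigma^2}n\operatorname{Tr}(\widehat S+c\eta^2I)^{-1}\le\frac Cn\operatorname{Tr}(\widehat S+\widehat\rho I)^{-1}=C\widehat\rho .$$
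If $\widehat\rho>1$, then $\Delta(\theta^+)\le\widehat\rho$ trivially. Since $\eta^2\le\widehat\rho$ and $e^{-cn}\le C\rho_n$,
$$\mathbb E[\Delta(\theta^+)+\eta^2]\le C\,\mathbb E\widehat\rho+C\rho_n. \tag{A.5}$$

**Step 2: Bounding $\widehat\rho$.** Let $a=A\rho_n$ for a large constant $A$. The other constants in this step do not depend on $A$. Considering the cases $\widehat\rho\le a$ and $\widehat\rho>a$ gives
$$\widehat\rho\le a+n^{-1}\operatorname{Tr}(\widehat S+aI)^{-1}.$$

By (A.2), $na\ge\max\{cAd,\sqrt n\}$. A union bound over a $1/2$-net of the sphere gives, for $t\in I_1$ and large $A$,
$$\mathbb P(\|\phi_t\|^2>na)\le2\cdot5^{2d}e^{-cna}\le C/n .$$
Let $\widetilde S=\mathbb E[\phi_t\phi_t^\top\mathbf 1\{\|\phi_t\|^2\le na\}]$. Cauchy–Schwarz gives $S_\theta\preceq\widetilde S+Cn^{-1/2}I\preceq\widetilde S+CaI$. Together with Lemma 2, this shows
$$S^\star+aI\preceq C\{1+\Delta(\theta)/a\}(\widetilde S/2+aI).$$
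Applying Lemma 6 of Appendix C to the truncated vectors, we obtain
$$\mathbb E\operatorname{Tr}(\widehat S+aI)^{-1}\le\operatorname{Tr}(\widetilde S/2+aI)^{-1}\le C\{1+\Delta(\theta)/a\}\,n\rho_n .$$
Hence $\mathbb E\widehat\rho\le(A+C)\rho_n+C\Delta(\theta)/A$. Insert this in (A.5) and take $A$ large. ∎

## B Proof of the minimax lower bound: Theorem 3

### B.1 Construction of the instances

Take $[\ell,u]=[1/2,4]$ and $[b_1,b_2]=[1/2,7]$. Put $m=d-2$ and $x=(1,z_0,z)$ with $z\in\mathbb R^m$. Under $\mu_0$, the $d-1$ random coordinates are independent copies of $(\xi+\xi')/\sqrt2$, where $\xi,\xi'$ are independent signs. Let $\mathcal X_0$ be the support. Assumption 1 holds with $\Sigma=I$.

To check anti-concentration, let $A$ be symmetric of rank at most 4, and let $A'$ be $A$ without its first row and column. Expanding the square gives
$$\mathbb E(x^\top Ax)^2\ge(\operatorname{Tr}A)^2+\|A\|_F^2-A_{11}^2 .$$
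Since $|\operatorname{Tr}A'|\le2\|A'\|_F$, we have $A_{11}^2\le2(\operatorname{Tr}A)^2+8\|A'\|_F^2\le8\,\mathbb E(x^\top Ax)^2$. So anti-concentration holds with constant $1/9$.

For $v\in\mathbb R^m$ put $y=v^\top z$. We use two families of demand models, and write $a(p)$ for the derivative of the mean demand in $y$.

| Family | Mean demand | Optimal price $p_v^\star$ | $a(p)$ |
|---|---|---|---|
| I | $4+z_0+y-p$ | $(4+z_0+y)/2$ | $1$ |
| II | $4-2y-(1-y)p$ | $2+y/(1-y)$ | $p-2$ |

If $|y|\le1/2$ on the feature space, both families satisfy Assumption 2, with optimal prices in $[1,3]$. In Family I the cosine between $\alpha^\star$ and $-\beta^\star$ is at most $4/\sqrt{17}$, so non-collinearity holds. We ensure $|y|\le1/2$ in one of two ways.

*Fixed features.* Require $\|v\|_1\le1/4$, and set $\mu_v=\mu_0$ and $G_v=\mathcal X_0$.

*Varying features.* Require $\|v\|\le c_*:=1/200$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. Let $\mu_v\propto\chi(v^\top z)^2\mu_0$, with its support as the feature space, and put $G_v=\{|v^\top z|\le1/4\}$. Chebyshev's inequality gives $\mu_0(G_v^c)\le16\|v\|^2$.

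In both cases $\mu_v\le2\mu_0$, and $\mu_v\ge\mu_0$ on $G_v$. Bonami's inequality gives $\|f\|_{L_4(\mu_0)}\le3\|f\|_{L_2(\mu_0)}$ for polynomials $f$ of degree at most two. By Cauchy–Schwarz, for admissible $v,w$,
$$\int_{G_v\cap G_w}f^2\,d\mu_0\ge(1-9\sqrt{32}\,c_*)\int f^2\,d\mu_0\ge\frac12\int f^2\,d\mu_0. \tag{B.1}$$
Thus every $\mu_v$ satisfies Assumption 1 and anti-concentration with numerical constants.

**Reduction to estimation.** Fix a policy and a compact set $\mathcal V$ of admissible parameters. Let $R=\sup_{v\in\mathcal V}\mathbb E_v\mathcal R(T)$. Write $p_t=\pi_t(x_t)$, where the function $\pi_t$ is determined by the past and the seed. Let $\widehat v_t$ minimize $J_t(w)=\int(\pi_t-p_w^\star)^2d\mu_w$ over $\mathcal V$.

In both families $|p_v^\star-p_w^\star|\ge\frac49|(v-w)^\top z|$ on $G_v\cap G_w$. So (B.1) gives
$$c\|\widehat v_t-v\|^2\le2J_t(v)+2J_t(\widehat v_t)\le4J_t(v).$$
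Consequently, under any prior on $\mathcal V$,
$$R\ge c\sum_{t=1}^T\mathbb E\|\widehat v_t-v\|^2. \tag{B.2}$$

Put $\mathcal A_t=\sup_v\mathbb E_v\sum_{s\le t}a(p_s)^2$. In Family I, $\mathcal A_t=t$. In Family II, $|p_v^\star-2|\le2|y|$ gives
$$\mathcal A_T\le4R+16T\sup_{\mathcal V}\|v\|^2. \tag{B.3}$$

### B.2 The $\sqrt T$ bound

This is the two-point argument of Broder and Rusmevichientong (2012). Under $\mu_0$, consider the mean demand $(1+s)(4+z_0)-(1+2s)p$ at $s=0$ and at $s=T^{-1/4}/4$. Both instances satisfy Assumptions 1–3. Call their laws $P$ and $P'$, and their optimal prices $p^0$ and $p'$.

Let $V=\sum_t\{p_t-p^0(x_t)\}^2$, which is the regret under $P$. The mean demands differ by $2s(p^0-p)$, so $\mathrm{KL}(P\|P')=2s^2\mathbb E_PV$. Also $p^0-p'\ge s/2$. The regret under $P'$ is therefore at least $Ts^2/8-V=\sqrt T/128-V$.

Suppose $\mathbb E_PV\le\sqrt T/1024$. Markov's and Pinsker's inequalities then give $P'(V\le\sqrt T/256)\ge1/2$, so the expected regret under $P'$ is at least $\sqrt T/512$. In either case one of the two instances has expected regret at least $\sqrt T/1024$.

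### B.3 Proof of part (a)

Use fixed features. Let $1\le k\le m$, $M=\lfloor m/k\rfloor$ and $k\delta\le1/4$. Choose $k$ disjoint blocks of $M$ coordinates. Let $\mathcal V$ consist of the vectors with one entry $\pm\delta$ in each block and zeros elsewhere, with the uniform prior.

Parameters that differ in only one block induce laws with KL divergence at most $4\delta^2\mathcal A_T$. Suppose that
$$4\delta^2\mathcal A_T\le\tfrac18\log(2M). \tag{B.4}$$
Given the other blocks, every test among the $2M$ values of one block errs with probability at least $3/8$. This follows from Fano's inequality if $M\ge2$, and from Pinsker's inequality if $M=1$. These values are at least $\sqrt2\delta$ apart, so (B.2) gives
$$R\ge cTk\delta^2. \tag{B.5}$$
In Family II we may assume $R\le Tk\delta^2$, since otherwise (B.5) already holds. Then (B.3) gives $\mathcal A_T\le20Tk\delta^2$.

Let $j=2$ for Family I and $j=3$ for Family II. For $T\le d^j$, choose
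$$k=\min\big\{m,\lceil(T/L_j(T))^{1/j}\rceil\big\},\qquad\delta=c_1/k .$$
Since $d\le3m$, we have $\frac13(T/L_j(T))^{1/j}\le k\le2T^{1/j}$. It follows that
$$\log(2M)\ge c\log(e+d/k)\ge cL_j(T),\qquad\delta^2\mathcal A_T\le Cc_1^2T/k^j\le Cc_1^2L_j(T).$$
So (B.4) holds for a small numerical $c_1$, and
$$R\ge cT/k\ge c\min\{T,T^{1-1/j}L_j(T)^{1/j}\}.$$

For $T>d^2$, the bound under Assumptions 1–3 follows from Section B.2. For $T>d^3$, use Family II with $k=m$ and $\delta=c_1(mT)^{-1/4}$. Then $k\delta\le c_1$ and $\delta^2\mathcal A_T\le20c_1^4$. So (B.4) holds and $R\ge c\sqrt{dT}$. ∎

### B.4 Proof of part (b)

Use varying features and $\mathcal V=[-\delta,\delta]^m$, where $m\delta^2\le c_*^2$. Give the coordinates independent priors with density $\delta^{-1}\cos^2(\pi v_i/(2\delta))$. This density has Fisher information $\pi^2/\delta^2$.

The contexts now carry information about $v$. The score of one context for $v_i$ is the centered version of $2z_i\chi'(y)/\chi(y)$. Its variance is at most
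$$C\int\chi'(y)^2\,d\mu_0\le C\mu_0(G_v^c)\le Cm\delta^2 .$$
The score of the demand at time $s$ is $z_{s,i}a(p_s)\varepsilon_s$, with second moment at most $2\mathbb E_va(p_s)^2$. These scores are martingale differences, so their informations add.

The likelihood is continuously differentiable in $v$, and its derivative vanishes wherever the likelihood does. The prior vanishes on the boundary of $\mathcal V$. Integration by parts therefore shows that the product of $\widehat v_{t,i}-v_i$ with the total score, prior included, has expectation 1. Cauchy–Schwarz then gives the van Trees bound (Gill and Levit, 1995):
$$\mathbb E\|\widehat v_t-v\|^2\ge\frac m{\pi^2/\delta^2+Ctm\delta^2+2\mathcal A_t}. \tag{B.6}$$

In Family I take $\delta^2=c_*^2/m$. By (B.2) and (B.6),
$$R\ge c\sum_{t\le T}\frac m{m+t}\ge c\,d\log(1+T/d).$$
Together with Section B.2, this proves the first bound.

In Family II take $\delta^2=c_*^2\min\{1/m,(mT)^{-1/2}\}$, so that $Tm\delta^2\le\delta^{-2}$. Either $R\ge Tm\delta^2$, or (B.3) bounds the denominator in (B.6) by $C/\delta^2$. In both cases $R\ge cTm\delta^2\ge c\min\{T,\sqrt{dT}\}$. ∎

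## C Technical lemmas

### C.1 Results from the literature

Write $W\le_{\rm cx}W'$ if $\mathbb E\Psi(W)\le\mathbb E\Psi(W')$ for every convex function $\Psi$.

**Fact 1** (van Handel, 2025, Theorem 1.1, building on Talagrand and J. Liu). There is a universal $C_0$ such that every centered random vector with $\|W\|_{\psi_2}\le s$ satisfies $W\le_{\rm cx}C_0sg$.

**Fact 2** (Hua et al., 2026, Proposition 3.3). Suppose $w$ is centered and finitely supported, with $w\le_{\rm cx}g/2$. Then there is a coupling with $\mathbb E[g\mid w]=w$ in which the law of $g$ given $w$ has a log-concave density relative to the standard Gaussian measure.

**Fact 3** (Caffarelli, 2000). A probability measure with a log-concave density relative to the standard Gaussian measure is the image of that measure under a 1-Lipschitz map.

**Fact 4** (contraction with an offset; Meir and Zhang, 2003). Suppose $|f_t(h)-f_t(h')|\le|l_t(h)-l_t(h')|$ for all $t,h,h'$. For any function $o$ and independent signs $\xi_t$,
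$$\mathbb E\sup_h\Big\{o(h)+\sum_t\xi_tf_t(h)\Big\}\le\mathbb E\sup_h\Big\{o(h)+\sum_t\xi_tl_t(h)\Big\}.$$

### C.2 Proof of Lemma 1

We split a Gaussian vector into a part that is bounded on $K$ and a remainder with strictly smaller covariance. Averaging logarithmically many copies makes the remainder comparable to a smaller Gaussian. Chen and Sanz-Alonso (2026) have also combined Fact 2 with bounded Stein kernels, in order to bound moment tensors.

Let $\Phi(y)=\sup_{v\in K}\{y^\top v-\lambda\|v\|^2/2\}$. The set $K$ is convex and symmetric, and it is compact because $\Sigma\succeq c_\Sigma I$. So $\Phi$ is convex and Lipschitz, $\Phi(0)=0$, and $\nabla\Phi$ is $1/\lambda$-Lipschitz.

**Step 1: Splitting.** Let $\xi$ be a sign independent of $x$, and put $c_1=1/(2C_0\sigma_x)$. Define $w=c_1\mathbb E[\xi x\mid\mathcal G]$, where $\mathcal G$ is a finite $\sigma$-field. By $L_2$ approximation, we can choose $\mathcal G$ fine enough that
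$$\mathbb E[ww^\top]\succeq2\gamma I,\qquad\gamma:=c_1^2c_\Sigma/4 .$$
We have $|w^\top v|\le c_1$ for all $v\in K$. Jensen's inequality and Fact 1 give $w\le_{\rm cx}g/2$.

By Facts 2 and 3, there are 1-Lipschitz maps $f_w$ and a standard Gaussian $g'$ independent of $w$ such that $z=f_w(g')$ satisfies $\mathbb E[z\mid w]=0$ and $w+z$ is standard Gaussian. In particular,
$$0\preceq\mathbb E[zz^\top]=I-\mathbb E[ww^\top]\preceq(1-2\gamma)I .$$

**Step 2: A bounded Stein kernel.** We use the construction of Chatterjee (2009). Let $U$ be uniform on $[0,1]$ and $g''$ be standard Gaussian, independent of each other and of $(w,g')$. Put $\widetilde g=Ug'+\sqrt{1-U^2}\,g''$. For Lipschitz functions $H_1,H_2$, the Gaussian covariance identity states that
$$\operatorname{Cov}(H_1(g'),H_2(g'))=\mathbb E[\nabla H_1(\widetilde g)^\top\nabla H_2(g')].$$
Let $\tau$ be the symmetric part of $Df_w(\widetilde g)Df_w(g')^\top$, so that $\|\tau\|\le1$. Applying the identity coordinatewise, conditionally on $w$, gives
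$$\mathbb E[z^\top\nabla F(z)]=\mathbb E\operatorname{Tr}\{\tau\nabla^2F(z)\} \tag{C.1}$$
for smooth $F$ with bounded Hessian. Taking $F$ quadratic shows that $\mathbb E\tau=\mathbb E[zz^\top]$.

**Step 3: Averaging.** Take $N$ independent copies $(w_i,z_i,\tau_i)$. Put $Z=N^{-1/2}\sum_iz_i$ and $\bar\tau=N^{-1}\sum_i\tau_i$. Applying (C.1) to each summand shows that $(Z,\bar\tau)$ also satisfies (C.1). Since $N^{-1/2}\sum_iw_i+Z$ is standard Gaussian,
$$\mathbb E\Phi(g)\le c_1\sqrt N+\mathbb E\Phi(Z). \tag{C.2}$$

The matrices $X_i=\tau_i-\mathbb E\tau$ are centered and have norm at most 2. Hence $\mathbb Ee^{sX_i}\preceq\cosh(2s)I\preceq e^{2s^2}I$. Iterating the Golden–Thompson inequality gives $\mathbb E\operatorname{Tr}e^{s\sum_iX_i}\le de^{2Ns^2}$.

For $y\le2$ and $s>0$, we have $(y-\gamma)_+\le2e^{sN(y-\gamma)}$. Applying this to the eigenvalues of $\bar\tau-\mathbb E\tau$ with $s=\gamma/4$ yields
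$$\mathbb E\operatorname{Tr}(\bar\tau-\mathbb E\tau-\gamma I)_+\le2de^{-N\gamma^2/8}. \tag{C.3}$$

**Step 4: Interpolation.** Let $F$ be a convolution of $\Phi$ with a Gaussian density. Then $F$ is smooth and $0\preceq\nabla^2F\preceq I/\lambda$. With $g$ independent of $(Z,\bar\tau)$, put $Z_s=\sqrt sZ+\sqrt{(1-s)(1-\gamma)}\,g$. By (C.1) and Gaussian integration by parts, for $0<s<1$,
$$\frac{d}{ds}\mathbb EF(Z_s)=\frac12\mathbb E\operatorname{Tr}\big[\{\bar\tau-(1-\gamma)I\}\nabla^2F(Z_s)\big]\le\frac1{2\lambda}\mathbb E\operatorname{Tr}(\bar\tau-\mathbb E\tau-\gamma I)_+ .$$
The inequality uses $\mathbb E\tau\preceq(1-2\gamma)I$. Integrate in $s$, apply (C.3), and let $F\to\Phi$ uniformly. This gives
$$\mathbb E\Phi(Z)\le\mathbb E\Phi(\sqrt{1-\gamma}\,g)+(d/\lambda)e^{-N\gamma^2/8}.$$
Convexity and $\Phi(0)=0$ give $\Phi(\sqrt{1-\gamma}\,g)\le\sqrt{1-\gamma}\,\Phi(g)$. Combining with (C.2),
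$$(1-\sqrt{1-\gamma})\,\mathbb E\Phi(g)\le c_1\sqrt N+(d/\lambda)e^{-N\gamma^2/8}.$$
The choice $N=\lceil8\gamma^{-2}\log(e+d/\lambda)\rceil$ completes the proof. ∎

### C.3 Expected inverse of a Gram matrix

The following rank-one update argument is in the style of Srivastava and Vershynin (2013).

**Lemma 6.** *Let $b>0$, and let $y_1,\dots,y_n$ be i.i.d. vectors with $\|y_i\|^2\le b$ and $\mathbb E[y_iy_i^\top]=S$. Then*
$$\mathbb E\Big(bI+\sum_iy_iy_i^\top\Big)^{-1}\preceq(bI+nS/2)^{-1}.$$

*Proof.* For a fixed $B\succeq bI$ we have $y_i^\top B^{-1}y_i\le1$. The Sherman–Morrison formula gives
$$\mathbb E(B+y_iy_i^\top)^{-1}\preceq B^{-1}-\tfrac12B^{-1}SB^{-1}\preceq(B+S/2)^{-1},$$
where the last step uses $I-M\preceq(I+M)^{-1}$ for $M\succeq0$. Conditioning on the remaining vectors, replace the matrices $y_iy_i^\top$ by $S/2$ one at a time. ∎
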